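# Period-two order at high loading in the extremely diluted Blume–Emery–Griffiths neural network with synchronous updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronous dynamics of the extremely diluted, symmetric Blume–Emery–Griffiths network without self-coupling is studied, with the thermodynamic limit taken before the long-time limit. Let $a$ be the pattern activity and $\alpha_1$ the loading of the bilinear couplings. For $a\alpha_1>1$ we prove, at every temperature, that the correlation between averages over even times and averages over odd times is bounded away from one, uniformly in time. At zero temperature the motion is then asymptotically of period two, and a fraction of the neurons bounded away from zero changes state at every step. This includes states that retrieve the activity pattern. For binary neurons at zero temperature we also treat every positive loading, including the retrieval region. There the dynamics never converges to a fixed point, so any stationary state it reaches is a two-cycle involving a positive fraction of the neurons.

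## 1 Introduction

A finite network with symmetric couplings and deterministic synchronous updating ends in a fixed point or in a cycle of period two [2–4]. The statistical mechanics of such networks usually sets the second possibility aside. Fontanari and Köberle [5] did so for the Little–Hopfield model. Bollé and Busquets Blanco [1] made the assumption explicit, as a *non-cycle ansatz*, for the Blume–Emery–Griffiths (BEG) network with variable dilution. Their evidence came from simulations of the fully connected network. They concluded that cycles are confined to the spin-glass phase and involve very few neurons, and then used the ansatz at every dilution.

This raises the question whether the difference between even and odd times really dies out in a large network. For any fixed number of steps the thermodynamic limit is described by an effective single-neuron process [6–8]. Kanoria and Montanari [9] derived such a process rigorously for majority dynamics on trees. The process has memory, however, and its long-time behaviour at low temperature has mostly been studied numerically. Rigorous retrieval theorems [11,12] either concern vanishing loading or confine the trajectory to a neighbourhood of a pattern without deciding whether it oscillates there.

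Two mechanisms for oscillation are known. One is a negative self-coupling [13]. The other is an exact symmetry of the zero-field spin glass, which makes even and odd times uncorrelated [6]. A state correlated with a stored pattern has no such symmetry, because the signal pushes both parities in the same direction at every step.

The aim of this work is to decide whether the signal synchronizes the two parities in the extremely diluted network. We prove that it cannot do so when $a\alpha_1>1$. No stationarity, ageing or replica assumption is needed. For binary neurons the condition is $\alpha>1$, the whole range above the storage capacity predicted in [10]. For binary neurons at zero temperature we further exclude convergence to a fixed point at every $\alpha>0$.

The first proof follows the Wiener chaos expansion of a neuron backwards in time. It uses Gebelein's maximal correlation bound [15], and an estimate of the overlap with the pattern that is close to the optimality bounds for message passing in [14]. The second proof uses monotonicity. Its last step is related in spirit to the inaccessibility of gapped states shown by Huang and Sellke [18].

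Section 2 defines the model and states the results. Section 3 derives the effective process and its basic properties. Section 4 proves the two theorems and applies them to the pruning of one type of coupling. Section 5 lists what remains open.

## 2 The model

There are $N$ neurons $\sigma_i\in\{-1,0,1\}$ and $p$ patterns. The pattern entries are independent, with $\Pr(\xi=\pm1)=a/2$ and $\Pr(\xi=0)=1-a$, where $0<a<1$. Put
$$\eta_1=\xi,\qquad \eta_2=\xi^2-a,\qquad a_1=a,\qquad a_2=a(1-a).$$
For $k=1,2$ the couplings and local fields are
$$J_{k,ij}=\frac{c_{k,ij}}{a_k^2c_kN}\sum_{\mu=1}^p\eta^\mu_{k,i}\eta^\mu_{k,j},\qquad h_{k,i}=\sum_{j\ne i}J_{k,ij}\sigma_j^k .$$
The variables $c_{k,ij}=c_{k,ji}\in\{0,1\}$ have mean $c_k$ and are independent over pairs and over $k$.

All neurons are updated simultaneously. A neuron with field $h$ takes the state $s$ with probability
$$K(s|h)\propto\exp\big[\beta(h_1s+h_2s^2)\big].$$
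We call $h_1s+h_2s^2$ the *score* of $s$. At zero temperature, $\beta=\infty$, the neuron chooses uniformly among the states of highest score. The *binary network* has $a=1$, states $\pm1$ and only the couplings $k=1$. Statements about the BEG network include this case, in which we write $\alpha=\alpha_1$.

*Extreme dilution* means that, as $N\to\infty$,
$$p\to\infty,\qquad \ln p=o(\ln N),\qquad \frac{p}{c_kN}\to\alpha_k\in(0,\infty).$$
This contains the choice $c_kN=\ln N$ of [1].

Given the patterns, the initial states are independent, with a fixed law that depends only on $\xi_i^1$ and is not identically zero. We call this law the *cue*. Starting exactly at the first pattern is allowed.

Section 3 shows that the following limits exist in probability:
$$C(t,s)=\lim_N\frac1N\sum_i\sigma_i(t)\sigma_i(s),\qquad D(t,s)=\lim_N\frac1N\sum_i\big(\sigma_i(t)-\sigma_i(s)\big)^2 .$$
The cycle parameter of [1] is $\Delta(t)=D(t,t-1)$.

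**Theorem 1.** *Let $a\alpha_1>1$. For every $\alpha_2$, every temperature and every cue there is $\rho<1$ such that*
$$\Big|\sum_{t,s}u_tv_sC(t,s)\Big|\le\rho\,\Big(\sum_{t,s}u_tu_sC(t,s)\Big)^{1/2}\Big(\sum_{t,s}v_tv_sC(t,s)\Big)^{1/2}\tag{1}$$
*for all real weights $u$ supported on finitely many even times and $v$ supported on finitely many odd times. If $a\alpha_1\ge256$, one can take $\rho=8/\sqrt{a\alpha_1}$. At zero temperature,*
$$\lim_{t\to\infty}D(t+2,t)=0\qquad\text{and}\qquad\inf_{t\ge1}\Delta(t)>0.\tag{2}$$

At positive temperature, (1) says that the local magnetizations averaged over even and over odd times cannot approach each other unless both tend to zero. For binary neurons with $\alpha\ge256$, the fraction that flips at each step is within $4/\sqrt\alpha$ of one half.

**Theorem 2.** *Consider the binary network at zero temperature with any $\alpha>0$. Let $\sigma_i(0)=\xi_i^1x_i$, where the $x_i$ are independent signs of mean $m_0\in[0,1]$, independent of the patterns. Then*
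$$\limsup_{t,s\to\infty}D(t,s)>0 .$$
*In particular, suppose the dynamics becomes stationary, in the sense that $D(t,s)\to0$ as $t,s\to\infty$ with $t-s$ even. Then $\Delta(t)$ has a strictly positive limit.*

## 3 Dynamic mean-field theory

### 3.1 The effective neuron

Put $\gamma_k=\alpha_k/a_k^2$. The effective neuron has a pattern entry $\xi$ and an initial state $\sigma_0$ drawn from the cue. Its state $\sigma_{t+1}$ is drawn from $K(\cdot|h(t))$, using fresh thermal randomness, where
$$h_k(t)=\frac{\eta_k}{a_k}m_k(t)+\phi_k(t)+\gamma_kR_k(t),\qquad R_k(t)=\sum_{s<t}G_k(t,s)\,\sigma_s^k .\tag{3}$$
Here $\phi_1,\phi_2$ are centred Gaussian processes, independent of each other, of $(\xi,\sigma_0)$ and of the thermal randomness. The parameters are fixed by
$$m_k(t)=\frac{\mathrm E[\eta_k\sigma_t^k]}{a_k},\qquad \mathrm E[\phi_k(t)\phi_k(s)]=\gamma_k\mathrm E[\sigma_t^k\sigma_s^k],\qquad G_k(t,s)=\frac{\partial\,\mathrm E\sigma_t^k}{\partial b_k(s)}\Big|_{b=0}.$$
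The input $b_k(s)$ is added to $h_k(s)$, with all parameters held fixed.

These relations define the process recursively. By induction the covariance matrices are positive definite. Indeed, nondegenerate noise gives every sequence $(\sigma_1,\dots,\sigma_n)$ positive probability given $(\xi,\sigma_0)$, and this makes $\sigma_0^k,\dots,\sigma_n^k$ linearly independent.

**Proposition 3.** *For each fixed $n$, the empirical law of the first pattern entry, the states and the fields up to time $n$ converges in probability to the law of the effective neuron.*

*Proof.* We adapt the dynamic cavity argument of [9]. The neighbourhoods of fixed radius of two given sites can be coupled, with probability $1-p^{O(1)}/N$, to two independent trees in which each vertex has $\mathrm{Poisson}(c_kN)$ children of type $k$. It therefore suffices to find the limit law at the root.

For a vertex put $\zeta=\xi^1$ and $y=p^{-1/2}\sum_{\mu\ge2}\eta_2^\mu$. By symmetry, the law $P_p(\omega|\zeta,y,b)$ of the root trajectory under an input $b$ depends on the root's patterns only through $(\zeta,y)$. Conditioning on this trajectory decouples the children [9, Lemma 2.1 and Remark 2.2]:
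$$P_p(\omega|\zeta,y,b)=\Pr(\omega_0|\zeta)\,\mathrm E\prod_{t<n}K\big(\omega_{t+1}\,|\,b(t)+Z(t)\big),\qquad Z_k(t)=\sum_{j\text{ of type }k}J_jX_j(t)^k.\tag{4}$$
Given the patterns, the $X_j$ are independent root trajectories. A child of type $k$ receives the input $J_j\omega_t^k$ in its $k$th field.

Let $P$ be the law of the effective neuron. We prove two statements by induction on $n$.

(A) Uniformly for bounded $y$ and bounded $\sqrt p\,b$, we have $P_p(\omega|\zeta,y,0)\to P(\omega|\zeta,0)$ and
$$P_p(\omega|\zeta,y,b)-P_p(\omega|\zeta,y,0)=b\cdot\nabla_bP(\omega|\zeta,0)+o(p^{-1/2}).$$

(B) For all $b$ and all $|y|\le p^{1/4}$, this difference is $O(|b|+p^{-1/2})$.

Let $|y|\le p^{1/4}$. For a child of type $k$, the pair $(\sqrt pJ_j,y_j)$ converges, with all moments, to independent centred Gaussians that are independent of $\zeta_j$. Moreover $c_kN\,\mathrm EJ_j^2\to\gamma_k$, and
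$$c_kN\,\mathrm E[J_j|\zeta_j,y_j]=a_k^{-2}\Big(\eta_k(\zeta)\eta_k(\zeta_j)+\delta_{k2}\frac p{p-1}\,y\,y_j\Big).\tag{5}$$
The event $|y_j|>p^{1/4}$ has probability $O(e^{-c\sqrt p})$ and can be ignored.

Apply the induction hypothesis to the children, using (B) for dominated convergence. The covariance of $Z$ then tends to that of $\phi$. For bounded $y$, the mean of $Z_k(t)$ has three contributions:

- The first term of (5) gives $\eta_km_k(t)/a_k$.
- The second term of (5) gives $o(1)$, since $y_j$ is centred and the limit in (A) does not depend on it.
- The response to the input $J_j\omega^k$ gives $\gamma_k\sum_sG_k(t,s)\omega_s^k$.

Hence $Z$ converges to the Gaussian field (3) with $\sigma=\omega$. For $\beta<\infty$ the kernel $K$ is smooth, and (A) and (B) follow from (4).

For $\beta=\infty$, the input changes the product in (4) only if some $Z(t)$ lies within $O(|b|)$ of a line on which two scores agree. The equation of every such line involves $Z_1(t)$, so the Berry–Esseen bound for $Z_1(t)$ gives (B).

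For (A), note that the summands of $\sqrt pZ_k$ converge in law to $g\,(\sigma_t^k)_t$, with $g$ an independent centred Gaussian. This vector has a characteristic function strictly below one away from the origin. So for each $R$ the characteristic function of $Z$ is bounded by $e^{-c_R|u|^2}$ on $|u|\le R\sqrt p$. Fourier inversion, as in Stone's local limit theorem [17], shows that a cube of side $\epsilon p^{-1/2}$ has probability equal to its volume times the Gaussian density, up to $o(1)$ times its volume.

Sum over these cubes in a bounded region. Those cut by a boundary contribute $O(\epsilon p^{-1/2})$. To treat $|Z|>R$, split $Z$ into two independent Poisson halves. Condition on a half of norm larger than $R/2$ and apply the Berry–Esseen bound to the other. This contributes $o_R(1)p^{-1/2}$. Letting $\epsilon\to0$ and $R\to\infty$ gives (A).

Inserting a test function of $Z$ in (4) gives the convergence of the fields. ∎

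### 3.2 Parity and response

From now on we work with the effective neuron, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. Thus $C(t,s)=\langle\sigma_t,\sigma_s\rangle$ and $D(t,s)=\|\sigma_t-\sigma_s\|^2$.

**Lemma 4.**

*(i) $G_k(t,s)=0$ when $t-s$ is even. The state $\sigma_{t+1}$ depends only on $\xi$, on the Gaussian and thermal variables of times $t,t-2,\dots$, and, if $t$ is odd, on $\sigma_0$.*

*(ii) The projection of $\sigma_t^k$ on the closed linear span of $\phi_k$ is $\sum_sG_k(t,s)\phi_k(s)$. Consequently $\gamma_k\|R_k(t)\|^2\le1$.*

*(iii) $\langle\sigma_t^k,h_k(s)\rangle$ is symmetric in $t$ and $s$.*

*Proof.* Part (i) follows from (3) by induction. Part (ii) is Gaussian integration by parts, and the projection has variance $\gamma_k\|R_k(t)\|^2$. By (ii),
$$\langle\sigma_t^k,h_k(s)\rangle=m_k(t)m_k(s)+\gamma_k\langle R_k(t),\sigma_s^k\rangle+\gamma_k\langle\sigma_t^k,R_k(s)\rangle,$$
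which gives (iii). ∎

In particular, the total noise in (3) satisfies
$$\|\phi_k(t)+\gamma_kR_k(t)\|\le2\sqrt{\gamma_k}\qquad\text{for all }t.\tag{6}$$

### 3.3 Zero temperature

**Lemma 5.** *For $\beta=\infty$ and any loading, $\inf_t\|\sigma_t\|>0$ and $D(t+2,t)\to0$.*

*Proof.* Let $L_t=\sum_k\langle\sigma_{t+1}^k,h_k(t)\rangle$ be the mean of the highest score. By Lemma 4(iii),
$$L_t-L_{t-1}=\sum_k\langle\sigma_{t+1}^k-\sigma_{t-1}^k,h_k(t)\rangle\ge0 .$$
We have $L_0>0$, and (6) gives $L_t\le\mathrm{const}\cdot\|\sigma_{t+1}\|$. So $q=\frac12\inf_t\|\sigma_t\|^2$ is positive and $L_t$ converges.

Let $\Lambda_t$ be the gap between the two highest scores at time $t$. For any $\theta>0$,
$$\Pr(\sigma_{t+1}\ne\sigma_{t-1})\le\Pr(\Lambda_t<\theta)+(L_t-L_{t-1})/\theta .$$
It remains to find, for each $\epsilon<q/2$, a $\theta$ with $\sup_t\Pr(\Lambda_t<\theta)\le\epsilon$. We do this in the finite network.

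Call $i$ good if $|\sum_\mu\xi_i^\mu\xi_j^\mu|\ge\kappa\sqrt p$ for all but $qN/4$ sites $j$. For small $\kappa$, with probability tending to one, all but $o(N)$ sites are good. Fix such patterns and the $c_{2,ij}$. Fix also a configuration with at least $qN$ nonzero neurons, a set $S$ of $\lceil\epsilon N/2\rceil$ good sites, and a pair of states for each site of $S$.

Given the $c_{1,ij}$ inside $S$, the corresponding score differences are independent. Each contains at least $qN/4$ independent Bernoulli$(c_1)$ terms with coefficients of modulus at least $\mathrm{const}\cdot p^{-1/2}$. By the Kolmogorov–Rogozin inequality, each lies in $[-\theta,\theta]$ with probability $O(\theta+p^{-1/2})$.

There are at most $18^N$ choices in all. So for small $\theta$, with probability tending to one, no configuration with at least $qN$ nonzero neurons has more than $\epsilon N$ gaps below $\theta$. Proposition 3 transfers this bound to every $t$. ∎

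## 4 Cycles and retrieval properties

### 4.1 High loading

We prove Theorem 1. Put $\lambda=(a\alpha_1)^{-1/2}<1$, and let $\hat\xi=\xi/\sqrt a$, a unit vector of $L^2$.

Let $E_n$ and $O_n$ be the spans of the $\sigma_t$ with $t\le n$ even and odd, respectively. Let $E$ and $O$ be the closures of their unions, and $P_E,P_O$ the orthogonal projections. Define
$$\rho_n=\max\{\langle f,g\rangle:\ f\in E_n,\ g\in O_n,\ \|f\|=\|g\|=1\},\qquad\rho_0=0.$$
By linear independence $\rho_n<1$. Inequality (1) states that $\sup_n\rho_n<1$.

**Notation.** Extend $W(\sigma_t)=\phi_1(t)/\sqrt{\gamma_1}$ to an isonormal Gaussian process on the closed span of $E$, $O$ and $\hat\xi$. It is independent of $\Sigma=(\xi,\phi_2)$, of $\sigma_0$ and of the thermal variables. Equation (3) becomes
$$h_1(t)=\sqrt{\gamma_1}\,\big[W(\sigma_t)+\lambda\xi\langle\sigma_t,\hat\xi\rangle\big]+\gamma_1R_1(t).\tag{7}$$

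For $f\in L^2$ put $\bar f=\mathrm E[f|\Sigma,W]$, and expand $\bar f$ in the Wiener chaoses of $W$ at fixed $\Sigma$:
$$\bar f=f^0+W(Af)+f^+ .$$
Here $f^0=\mathrm E[f|\Sigma]$, the vector $Af$ depends on $\Sigma$, and $f^+$ collects the chaoses of order at least two.

We use the following standard facts [15]. Conditional expectation given $\Sigma$ and $W(V)$ is an operator $\Gamma(P_V)$ that acts as $P_V^{\otimes r}$ on the $r$th chaos. It maps
$$\mathcal E(w)=\exp\big(-\lambda\xi W(w)-\tfrac12\lambda^2\xi^2\|w\|^2\big)$$
to $\mathcal E(P_Vw)$. Given $\Sigma$, the variable $\mathcal E(w)$ has mean one and variance at most $e^{\lambda^2\|w\|^2}-1$.

The dynamics enters through two properties.

*Parity.* By Lemma 4(i), for $f\in E_n$ the variable $\bar f$ depends only on $\Sigma$ and $W(O_{n-1})$. Hence $Af\in O_{n-1}$. The same holds with $E$ and $O$ exchanged. For $f\in E_n$ and $g\in O_n$,
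$$\langle f-\bar f,g-\bar g\rangle=0,\qquad|\langle f^+,g^+\rangle|\le\rho_{n-1}^2\|f^+\|\,\|g^+\|.\tag{8}$$
The first relation holds because the two parities are independent given $(\Sigma,W)$. The second holds because the correlation on the $r$th chaos is at most $\rho_{n-1}^r$.

*Oddness.* For $g\in O$,
$$\mathrm E[\bar g\,\mathcal E(\hat\xi)\,|\,\Sigma]=0.\tag{9}$$
Indeed, by the Cameron–Martin formula the density $\mathcal E(\hat\xi)$ cancels the signal in (7). The odd states do not depend on $\sigma_0$, and their fields $h_2$ involve only $\Sigma$ and their squares. Without the signal, their law given $\Sigma$ is therefore invariant under a global change of sign.

**Step 1: the common part of $E$ and $O$ is orthogonal to the pattern.** Let $g$ be the projection of $\hat\xi$ on $E\cap O$, and put $b=\|g\|$. The first relation in (8) extends to the closures and gives $g=\bar g$. By parity, $g$ is fixed by both $\Gamma(P_E)$ and $\Gamma(P_O)$.

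By von Neumann's theorem on alternating projections,
$$w_j=(P_OP_E)^j\hat\xi\longrightarrow g .$$
So (9) gives $\mathrm E[g\,\mathcal E(g)|\Sigma]=0$, that is, $g^0=-\mathrm{Cov}(g,\mathcal E(g)|\Sigma)$. The Cauchy–Schwarz inequality yields
$$\|g^0\|^2\le(e^{\lambda^2b^2}-1)(b^2-\|g^0\|^2).$$
Rearranging, $\|g^0\|^2\le b^2(1-e^{-\lambda^2b^2})\le\lambda^2b^4$. Since $\hat\xi$ is a function of $\Sigma$,
$$b^2=\langle g,\hat\xi\rangle=\langle g^0,\hat\xi\rangle\le\lambda b^2 .$$
Hence $b=0$, and
$$\epsilon_j:=\big(e^{\lambda^2\|w_j\|^2}-1\big)^{1/2}\longrightarrow0 .$$

**Step 2: a bound on conditional means.** We claim that for $f\in E$, $g\in O$ and $j\ge0$,
$$\|g^0\|\le\lambda\big(\mathrm E\|(Ag)^0\|^2\big)^{1/2}+\epsilon_j\|g^+\|+2j\|g^+-f^+\|.\tag{10}$$
The expectation is over the copy of $\Sigma$ on which $Ag$ depends.

Expanding (9) gives
$$g^0=\lambda\xi\langle Ag,\hat\xi\rangle-\mathrm E[g^+\mathcal E(\hat\xi)|\Sigma].$$
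For the first term, $|\langle Ag,\hat\xi\rangle|\le\|(Ag)^0\|$.

For the second term, put $Q=\Gamma(P_E)\Gamma(P_O)$. Since $\Gamma(P_E)$ fixes $g^+$ and $\Gamma(P_O)$ fixes $f^+$, we have $\|g^+-Qg^+\|\le\|g^+-f^+\|$. Hence $\|g^+-Q^jg^+\|\le j\|g^+-f^+\|$. The conditional norm of $\mathcal E(\hat\xi)$ is less than $2$, so replacing $g^+$ by $Q^jg^+$ costs at most the last term of (10). Finally,
$$\mathrm E[(Q^jg^+)\,\mathcal E(\hat\xi)|\Sigma]=\mathrm E[g^+\mathcal E(w_j)|\Sigma]$$
has norm at most $\epsilon_j\|g^+\|$. This proves (10).

**Step 3: going back in time.** For $f\in E_n+O_n$ put $f_0=f$ and $f_{l+1}=Af_l$, where each application of $A$ is evaluated at a new independent copy of $\Sigma$. Then $f_l$ is a random vector in $E_{n-l}+O_{n-l}$. It is linear in $f$ and vanishes for $l>n$. If $f$ lies in $E_n$ or in $O_n$, the $f_l$ alternate between $E$ and $O$.

Define
$$M_l(f)^2=\mathrm E\|f_l^0\|^2,\qquad B_l(f)^2=\mathrm E\|f_l^+\|^2,\qquad S_l(f)^2=\mathrm E\|f_l-\bar f_l\|^2 ,$$
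and let $M,B,S$ be the $\ell^2$ norms of these sequences. Repeated use of Pythagoras' theorem gives
$$\|f\|^2=M(f)^2+B(f)^2+S(f)^2.\tag{11}$$

Let $f\in E_n$ and $g\in O_n$ be unit vectors attaining $\rho_n=1-\delta$, and suppose that $\delta\le1/10$. Since $\|f-g\|^2=2\delta$, identity (11) gives
$$M(f-g),\ B(f-g),\ S(f-g)\le\sqrt{2\delta}.$$
Apply (8) to each pair $(f_l,g_l)$, using $\rho_{n-1}\le\rho_n$. This gives
$$S(f)^2+S(g)^2\le2\delta,\qquad B(f)^2+B(g)^2\le\frac{2\delta}{1-\rho_n^2}=\frac2{2-\delta}.$$
By (11) again,
$$M(f)^2+M(g)^2\ge2-\frac2{2-\delta}-2\delta>\frac12.\tag{12}$$

We now show that oddness forces $M(f)$ and $M(g)$ to be small. Apply (10) to the pair $(f_l,g_l)$, with whichever lies in $O$ in the role of $g$, and use Minkowski's inequality. Note that $|M_l(f)-M_l(g)|\le M_l(f-g)$. For both $x=f$ and $x=g$ we obtain
$$M_l(x)\le\lambda M_{l+1}(x)+M_l(f-g)+M_{l+1}(f-g)+\epsilon_j\max\{B_l(f),B_l(g)\}+2jB_l(f-g).$$
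Taking $\ell^2$ norms,
$$(1-\lambda)M(x)\le\sqrt2\,\epsilon_j+(2j+2)\sqrt{2\delta}.$$
By Step 1 we can fix $j$, independently of $n$, with $\sqrt2\,\epsilon_j\le(1-\lambda)/4$. By (12), one of $M(f)$ and $M(g)$ exceeds $1/2$. Therefore
$$\sqrt{2\delta}\ge\frac{1-\lambda}{8(j+1)} .$$
This bound does not depend on $n$, which proves (1).

**Step 4: the explicit bound.** Let $f\in E_n$ and $g\in O_n$ be any unit vectors. Take $j=0$ in (10), and note that $\epsilon_0\le\sqrt2\lambda$. For odd $l$,
$$M_l(f)\le\lambda M_{l+1}(f)+\sqrt2\lambda B_l(f).$$
By (11), the odd-indexed part of the sequence $M_l(f)$ has norm at most $\sqrt3\lambda$. The same holds for the even-indexed part of $M_l(g)$.

Polarizing (11) and using (8),
$$\langle f,g\rangle\le\sum_lM_l(f)M_l(g)+\rho_{n-1}^2\le4\lambda+\rho_{n-1}^2 .$$
For $\lambda\le1/16$, induction gives $\rho_n\le8\lambda$.

Finally, (1) implies $\Delta(t)\ge(1-\rho)(\|\sigma_t\|^2+\|\sigma_{t-1}\|^2)$. Together with Lemma 5 this gives (2). ∎

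### 4.2 $k$-type dilution

Theorem 1 places no condition on $\alpha_2$. It therefore applies when the bilinear couplings are heavily pruned and many biquadratic couplings are kept. Such a network can still recognize which sites of the pattern are active.

**Corollary 6.** *Fix $\alpha_1>1$ and $\epsilon\in(0,1/2)$. Take $a<1$ close enough to one, and then $\alpha_2$ small enough. The zero-temperature dynamics started at the pattern satisfies both $\inf_tm_2(t)\ge1-\epsilon$ and (2).*

*Proof.* We have $m_2(0)=1$ and
$$1-m_2(t+1)=\Pr(\sigma_{t+1}=0\,|\,\xi\ne0)+\Pr(\sigma_{t+1}\ne0\,|\,\xi=0).$$
Let $n_k=\phi_k(t)+\gamma_kR_k(t)$, and suppose that $m_2(t)\ge1/2$. The first error requires $|n_2|\ge1/(2a)$. The second requires $|n_1|+|n_2|\ge1/(2(1-a))$. By (6) and Chebyshev's inequality,
$$1-m_2(t+1)\le16a\gamma_2+32(1-a)(\gamma_1+\gamma_2).$$
With the stated choices this is at most $\epsilon$, and $a\alpha_1>1$. Induction and Theorem 1 finish the proof. ∎

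Extensive oscillations thus coexist with almost perfect retrieval of the activity pattern.

### 4.3 Arbitrary loading for binary neurons

We prove Theorem 2. Put $x_t=\xi\sigma_t$ and absorb $\xi$ into the noise. Then (3) reads
$$x_{t+1}=\operatorname{sgn}h_t,\qquad h_t=m_t+\phi_t+\alpha R_t,\qquad R_t=\sum_{s<t}G(t,s)x_s,\qquad m_t=\mathrm Ex_t .$$
This includes retrieval. If $\alpha\le1/64$ and $m_0\ge1/2$, then (6) and Chebyshev's inequality give $m_t\ge1-32\alpha$ for all $t\ge1$.

The following properties hold by induction on $t$.

- The state $x_t$ is nondecreasing in $x_0$, in the noise and in the inputs. Hence $G(t,s)\ge0$. Also $G(t,t-1)>0$, since it is twice the density of $h_{t-1}$ at zero.
- We have $m_t\ge0$, by comparison with a symmetric $x_0$ and zero signal.
- We have $C(t,s)\ge m_tm_s\ge0$. This uses Pitt's theorem [16] that increasing functions of nonnegatively correlated Gaussian variables are nonnegatively correlated.

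Suppose, for a contradiction, that $x_t\to x$ in $L^2$. Then $m_t\to m$ and $\phi_t\to\phi$, a Gaussian variable of variance $\alpha$. Put $e_t=\Pr(x_t\ne x)$.

For a standard Gaussian $g$ and an event $F$ of probability $e$, one has $\mathrm E[|g|1_F]=O(e\sqrt{\ln(2/e)})$. So Lemma 4(ii) shows that $R_t$ converges to some $R$, with
$$\|R_t-R\|=O\big(e_t\sqrt{\ln(2/e_t)}\big).\tag{13}$$
The limiting field $h=m+\phi+\alpha R$ satisfies $xh\ge0$.

**Step 1: the response to each fixed time vanishes.** Put $\chi_t=\sum_sG(t,s)$. By positivity, $G(t,s)\le\langle R_t,x_s\rangle\le\alpha^{-1/2}$. Choose $T$ with $\langle x_s,x\rangle\ge1/2$ for $s\ge T$. Then $\sum_{s\ge T}G(t,s)\le2\langle R_t,x\rangle$. So $\chi_t$ is bounded.

Write $x_\infty=x$. Let $\nu$ and $\nu'$ be limit points of the measures $G(t,\cdot)$ on the compact space $\mathbb N\cup\{\infty\}$, along even and odd $t$ respectively. Then
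$$R=\sum_{s\le\infty}\nu_sx_s=\sum_{s\le\infty}\nu'_sx_s.\tag{14}$$
The restrictions of $\nu$ and $\nu'$ to finite times have disjoint supports.

Consider any relation $\sum_{s\le\infty}z_sx_s=0$ with summable coefficients. We may assume $z_0\ge0$. Every finite sign sequence starting with $x_0=1$ has positive probability. Matching the signs of $z_0,\dots,z_n$ and letting $n\to\infty$ gives
$$\sum_{s<\infty}|z_s|\le|z_\infty|.\tag{15}$$
The reverse inequality is the triangle inequality, so equality holds in it. Therefore $z_r\ne0$ for a finite $r$ forces $x=x_r$ or $x=-x_r$ almost surely.

Neither is possible. If $r=0$, then $R=0$. So $h=m+\phi$ is independent of $x$ and takes both signs, contradicting $xh\ge0$. If $r\ge1$, then $R=\pm R_r$. Compare this with the expression in (14) whose finite times have the parity of $r$. We get a relation among finite times alone, in which $x_{r-1}$ has the nonzero coefficient $\pm G(r,r-1)$. This contradicts (15).

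Applying the conclusion to $z=\nu-\nu'$ shows that every limit point is concentrated at $\infty$. Hence $G(t,s)\to0$ for each $s$, the sequence $\chi_t$ has a limit $\chi$, and $R=\chi x$.

**Step 2: the limit is a threshold function of $\phi$.** Let $w$ lie in the closed span of the $\phi_s$. Let $\psi$ be a smooth function of finitely many Gaussian variables from this span, bounded and with bounded gradient. The derivative of $x_t$ in $\phi_s$, weighted by the Gaussian law, is a positive measure $\mu_{ts}$ of mass $G(t,s)$. Integration by parts gives
$$\mathrm E[x_t(w\psi-\partial_w\psi)]=\sum_s\mathrm E[w\phi_s]\int\psi\,d\mu_{ts}.\tag{16}$$

If $w\perp\phi$, then $\mathrm E[w\phi_s]\to0$, so by Step 1 the right side tends to zero. Thus $x$ has zero derivative in every direction orthogonal to $\phi$. It does not depend on $x_0$, because the odd states do not. So $x$ is a function of $\phi$.

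Taking $w=\phi$ and $\psi\ge0$ in (16) shows that this function is nondecreasing. Since $xh\ge0$ and $h=m+\phi+\alpha\chi x$, we conclude that
$$x=\operatorname{sgn}(\phi-\vartheta),\qquad|m+\vartheta|\le\alpha\chi .$$
Also $\alpha\chi=\mathrm E[x\phi]>0$.

**Step 3: equality is impossible.** Suppose $m+\vartheta=-\alpha\chi$; the other sign is treated symmetrically. Then $h=\phi-\vartheta$ on the event $\phi>\vartheta$. Write
$$\phi_t=(1-2e_t)\phi+U_t,$$
where $U_t$ is independent of $\phi$ and has variance $4\alpha e_t(1-e_t)$.

For small $e_t>0$, the event
$$\{\vartheta<\phi<\vartheta+\sqrt{e_t},\ \ U_t<-3\sqrt{e_t}\}$$
has probability at least $c\sqrt{e_t}$. On this event $x=1$, while $h_t<0$ unless $\alpha|R_t-R|>\sqrt{e_t}$. By (13),
$$e_{t+1}\ge c\sqrt{e_t}-O\big(e_t\ln(2/e_t)\big)>e_t .$$
Two consecutive $e_t$ cannot both vanish, since $\Pr(x_t\ne x_{t+1})>0$. This contradicts $e_t\to0$.

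**Step 4: strict inequality is impossible.** If $|m+\vartheta|<\alpha\chi$, then $|h|$ is bounded below by a positive constant. The fourth moment of $\phi_t-\phi$ and (13) give
$$e_{t+1}=O\big(e_t^2\ln(2/e_t)\big).$$
Hence $\sum_t\sqrt{e_t}<\infty$, and $\phi_t$ converges almost surely. The law of $(\phi_t)$ is therefore a centred Gaussian measure on the separable Banach space of convergent sequences. Such a measure gives positive mass to every ball around zero.

Put $r=\inf_{t\ge1}\alpha\chi_t>0$. By symmetry, the event $\{\sup_t|\phi_t|<r,\ \phi_0<0\}$ has positive probability. Since $m_t=\langle1,x_t\rangle$, the sequence $(m_t)$ is a Cameron–Martin shift of $(\phi_t)$. So the event
$$x_0=1,\qquad m_0+\phi_0<0,\qquad\sup_t|m_t+\phi_t|<r$$
also has positive probability.

On this event $x_1=-1$. If $x_s=(-1)^s$ for all $s\le t$, parity gives $\alpha R_t=(-1)^{t+1}\alpha\chi_t$, and this term determines the sign of $h_t$. So $x_t=(-1)^t$ for all $t$ with positive probability, which contradicts convergence.

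Thus $(x_t)$ is not a Cauchy sequence in $L^2$. If its even and odd subsequences converge, their limits differ, and $\Delta(t)$ tends to the squared distance between them. ∎

## 5 Concluding remarks

In the extremely diluted BEG network with $a\alpha_1>1$, even and odd times stay separated uniformly in time. At zero temperature this gives persistent oscillation of a positive fraction of the neurons, also in states that retrieve the activity pattern. For binary neurons at large loading the fraction is close to one half. The picture that [1] drew from fully connected simulations therefore does not extend to extreme dilution. For binary neurons at zero temperature, even an arbitrarily small positive loading prevents convergence to a fixed point.

These results concern the dynamics, with $N\to\infty$ taken first. They do not determine the equilibrium free energy or the terminal cycle of a finite network. For $\alpha\le1$, Theorem 2 leaves open the possibility that the state drifts forever while $\Delta(t)$ tends to zero. Both proofs rely on Lemma 4(i), which fails at finite dilution, where the retarded self-interaction couples the two parities. The conjecture of [1] for the retrieval region of the fully connected network remains open.
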